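# Proximal point algorithms with errors: a dichotomy and a characterization of reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask in which Banach spaces a zero of an accretive operator can be approximated from inexact values of its resolvents. The operators are assumed to have a zero and to satisfy the range condition on a closed convex set. We give a proximal point algorithm (PPA) that converges strongly for all errors tending to zero, without knowing their size, whenever Bruck's conditional fixed point property holds. Our main results are converses covering all deterministic algorithms. If $X$ contains $\ell^p(X)$, $1\le p<\infty$, or $c_0(X)$ isometrically and lacks this property, then on some bounded closed convex set no algorithm converges even weakly, however small the positive error tolerances it prescribes. After a renorming, every nonreflexive space also contains a closed convex set with no weakly convergent algorithm. Together with the recent fixed point theorem for reflexive spaces, this shows that a Banach space is reflexive if and only if convergent algorithms exist for every equivalent norm and every closed convex set.

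**Keywords** Proximal point algorithm · Accretive operator · Nonsummable errors · Conditional fixed point property · Reflexivity

## 1 Introduction

Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed and convex. An operator $A\subset X\times X$ is accretive if
$$\|x-x'\|\le\|x-x'+\beta(y-y')\|\qquad\forall\,(x,y),(x',y')\in A,\ \beta>0 .$$
In a Hilbert space this is monotonicity. We denote by $\mathcal A(C)$ the class of accretive operators such that
$$F:=A^{-1}(0)\ne\emptyset\quad\text{and}\quad D(A)\subset C\subset R(I+\beta A)\ \text{ for all }\beta>0 .$$
Thus $\mathcal A(X)$ consists of the $m$-accretive operators with a zero, and $\mathcal A(C)$ contains $I-T$ for every nonexpansive $T:C\to C$ with a fixed point. For $A\in\mathcal A(C)$, the resolvents $J_\beta=(I+\beta A)^{-1}$ are nonexpansive self-maps of $C$ with fixed point set $F$, and
$$J_\lambda x=J_\beta\Big(\frac\beta\lambda x+\Big(1-\frac\beta\lambda\Big)J_\lambda x\Big),\qquad 0<\beta\le\lambda. \tag{1}$$

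In Hilbert spaces, Rockafellar [12] proved weak convergence of the PPA for summable errors, and Xu [16] obtained strong convergence by adding an anchor. Boikanyo and Moroşanu [2] then showed that
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}x_n+e_n \tag{2}$$
converges strongly for $\beta_n\to\infty$ and any errors $e_n\to0$, if the $\alpha_n$ are adapted to the errors. They asked whether bounded $\beta_n$ can be allowed; see [15] for the Hilbert space case. In Banach spaces, strong convergence theorems for general accretive operators or nonexpansive maps usually rest on smoothness of the norm [1,6,11] or on compactness [7].

These results give sufficient conditions for particular schemes. When a scheme fails, one may still hope to succeed with another scheme, with smaller errors, or with weak convergence. The purpose of this paper is to determine when no such remedy exists.

Following Bruck [3], a nonexpansive $T:C\to C$ with a fixed point is said to satisfy (CFP) if it has a fixed point in every nonempty bounded closed convex set $K\subset C$ with $T(K)\subset K$. We say that $X$ has the *conditional fixed point property* (CFPP) if this holds for all such $C$ and $T$. We prove the following.

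- One explicit PPA converges strongly, from every starting point and for all errors tending to zero, exactly when $J_1$ satisfies (CFP) (Theorem 1).
- If $X$ contains an isometric copy of $\ell^p(X)$, $1\le p<\infty$, or of $c_0(X)$, there is a dichotomy. Either $X$ has the CFPP and this PPA always works, or on some $C$ no deterministic algorithm converges even weakly, whatever positive tolerances it uses (Theorem 2). This applies to $\ell^p(Y)$, $L^p(0,1;Y)$ and $c_0(Y)$ for every Banach space $Y$.
- Every nonreflexive space has an equivalent norm for which the second alternative occurs, already for affine operators. With the fixed point theorem of [9], this characterizes reflexivity (Theorem 3).

The closest earlier results known to us are these. Fonf, Lin and Wojtaszczyk [4] proved that a space with a basis is reflexive if and only if all its power bounded operators are mean ergodic. This concerns one method, Cesàro averaging; we borrow their device of averaging basis projections. In the theory of ill-posed problems, the inverses of all injective bounded linear operators on a separable space are regularizable exactly when the space is quasi-reflexive (see [14]). There the operator is known exactly and need not be accretive. Neumann [8] showed that finding fixed points of nonexpansive maps of the unit ball of $\ell^2$ is computationally equivalent to taking one limit. In our counterexamples one limit does not suffice, even without any computability requirement.

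## 2 Main results

Throughout, computed values of resolvents are assumed to lie in $C$. This is no restriction when $C=X$.

We first describe the PPA. Its anchor moves, and the bookkeeping resembles the priority arguments of computability theory. Put $r_k=2^{-k}$. Fix integers $0\le\mu_j,\nu_j<j$, $j\ge1$, such that every pair of nonnegative integers equals $(\mu_j,\nu_j)$ for infinitely many even $j$ and for infinitely many odd $j$. A *list* is a finite sequence $(v_0,\dots,v_{j-1})$ in $C$. Its *head* is its last entry, and its *next term* is
$$v_j=\tfrac12(v_{\mu_j}+v_{\nu_j})\quad(j\text{ even}),\qquad v_j=J_1v_{\mu_j}+e'\quad(j\text{ odd}),$$
where $e'$ is an error.

Before step $n$ we hold lists $L_1,\dots,L_d$, where $d=d_n\ge1$, with heads $u^1,\dots,u^d$. Initially $d=1$ and $L_1=(u)$, with $u\in C$. At step $n$ we put $u_n=u^d$ and compute
$$x_{n+1}=J_{\beta_n}u_n+e_n. \tag{3}$$
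The lists are then updated.

(a) If $\|x_{n+1}-u_n\|\le r_d$, open a new list $L_{d+1}=(u_n)$.

(b) Otherwise compute the next term $v$ of $L_d$, with error $e_n'$ if $J_1$ is used. If $\|v-u^k\|\le9r_k$ for all $k<d$, append $v$ to $L_d$.

(c) If one of the inequalities in (b) fails, take the least such $k$ and delete $L_{k+1},\dots,L_d$.

Each step uses at most two resolvent values and no information about the errors.

For the converses we need a general notion. An *algorithm on $C$* is any deterministic rule which, at step $n$, uses the answers received so far to name an approximation $z_n\in X$ and a query $(\xi_n,\lambda_n,\varepsilon_n)\in C\times(0,\infty)^2$. An answer is *admissible* for $A$ if it is a point of $C$ within $\varepsilon_n$ of $J_{\lambda_n}\xi_n$. The algorithm is *weakly (strongly) convergent* if $\{z_n\}$ converges weakly (strongly) to a zero of $A$ for every $A\in\mathcal A(C)$ and all admissible answers. The rule may depend on $X$ and $C$, need not be continuous or computable, and may let $\varepsilon_n$ decrease as fast as it likes.

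We recall two results. The first, from a recent preprint, is used only for the implication (i)⇒(ii) of Theorem 3.

**Lemma 1** [9]. *Every nonexpansive self-map of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.*

**Lemma 2** [10,17]. *Every nonreflexive Banach space $X$ has a closed subspace $Y$ with a Schauder basis that is not boundedly complete; that is, some series in this basis has bounded partial sums and diverges. If $X$ has a basis, one can take $Y=X$.*

Both converses use the following resisting oracle argument. Let $\Sigma$ be the set of all finite (possibly empty) and infinite sequences of positive integers. We write $|s|$ for the length of $s$, and $t\succeq s$ if $t$ begins with $s$.

**Lemma 3** *Let $T_s:C\to C$, $s\in\Sigma$, be nonexpansive maps with nonempty fixed point sets $F_s$. Assume that for every finite $s$ and every $y\in C$,*
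$$\lim_{n\to\infty}\ \sup_{t\succeq(s,n)}\|T_ty-T_sy\|=0. \tag{4}$$

(i) *If some $f\in X^*$ satisfies $(-1)^{|s|}f\ge1$ on $F_s$ for all finite $s$, then no algorithm on $C$ is weakly convergent.*

(ii) *If $\operatorname{dist}(F_s,F_{(s,n)})\ge\rho>0$ for all finite $s$ and all $n$, then no algorithm on $C$ is strongly convergent.*

*In both cases every algorithm fails for one of the operators $I-T_s$.*

*Proof* Let $J^s_\lambda$ be the resolvent of $I-T_s$. If $y=J^s_\lambda\xi$ and $y'=J^t_\lambda\xi$, then $(1+\lambda)(y'-y)=\lambda(T_ty'-T_sy)$, whence
$$\|y'-y\|\le\lambda\|T_ty-T_sy\|. \tag{5}$$

Suppose that an algorithm converges, in the relevant sense, for all $I-T_s$. We construct one run, together with times $0=N_0<N_1<\cdots$ and sequences $s^j$ of length $j$. The answers given before step $N_j$ will be admissible for all $I-T_t$ with $t\succeq s^j$.

Given $s^j$ and $N_j$, continue the run with the exact resolvent values of $I-T_{s^j}$. All answers are then admissible for this operator, so the approximations converge to a point of $F_{s^j}$. Hence at some step $i_j\ge N_j$ we have $(-1)^jf(z_{i_j})\ge1/2$ in case (i), or $\operatorname{dist}(z_{i_j},F_{s^j})\le\rho/3$ in case (ii). Stop there and put $N_{j+1}=i_j+1$. By (4) and (5), for some $n$ the finitely many new answers are admissible for all $t\succeq(s^j,n)$. Put $s^{j+1}=(s^j,n)$.

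The resulting infinite run is admissible for $I-T_t$, where $t$ extends every $s^j$. But $\{f(z_n)\}$ diverges in case (i), and $\|z_{i_{j+1}}-z_{i_j}\|\ge\rho/3$ for all $j$ in case (ii). This is a contradiction. □

We begin with the convergence theorem.

**Theorem 1** *Let $A\in\mathcal A(C)$ and $1\le\beta_n\to\infty$. If $J_1$ satisfies (CFP), then for every $u\in C$ and all errors $e_n\to0$, $e_n'\to0$, the sequence generated by (3) and (a)–(c) converges strongly to a zero of $A$. The points at which resolvents are evaluated converge to the same zero. If $J_1$ does not satisfy (CFP), then convergence to a zero fails for some $u$, even without errors.*

*Proof* Assume (CFP). The head $u^k$ changes only when there are no lists beyond $L_k$. Therefore, at all times,
$$\|v-u^k\|\le9r_k\quad\text{for every entry }v\text{ of }L_l,\ l>k. \tag{6}$$
Nonexpansiveness and (1) give
$$\|J_\beta v-v\|\le2\operatorname{dist}(v,F),\qquad\|J_1J_\beta v-J_\beta v\|\le\frac{\|v-J_\beta v\|}{\beta}\quad(\beta\ge1). \tag{7}$$

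*Step 1: Infinite lists approach $F$.* Let $(v_j)_{j\ge0}$ be obtained by repeatedly appending next terms, with errors tending to zero. Its set of entries is closed under midpoints, and each entry recurs infinitely often. Moreover, each $J_1v_i$ is a limit of entries. So the closure of this set is convex and $J_1$-invariant. Intersecting it with a large closed ball centered at a zero and using (CFP), we get $\inf_j\operatorname{dist}(v_j,F)=0$.

*Step 2: $d_n\to\infty$.* Suppose that $k=\liminf d_n<\infty$. From some step on $d_n\ge k$, so $L_k$ is never deleted again, and (c) never occurs with an index less than $k$.

The list $L_k$ cannot grow forever. Otherwise, by Step 1, a point $v$ with $\operatorname{dist}(v,F)\le r_k/4$ would become its head at a time after which $\|e_n\|\le r_k/2$. By (7), case (a) would then occur whenever $d_n=k$, and $L_k$ would stop growing.

Thus the head of $L_k$ is eventually a constant $w$, and (a) occurs at all late steps $n_i$ with $d_{n_i}=k$. The points $y_i=J_{\beta_{n_i}}w$ satisfy $\limsup\|y_i-w\|\le r_k$, and $\|J_1y_i-y_i\|\to0$ by (7). Hence
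$$\{z\in C:\limsup_i\|z-y_i\|\le r_k\}$$
contains $w$ and is bounded, closed, convex and $J_1$-invariant. It contains a zero $p$, and $\|w-p\|\le2r_k$.

Let $(w_j)$ be the infinite list generated from $w_0=w$ without errors. Then $\|w_j-p\|\le2r_k$ for all $j$, and by Step 1, $\operatorname{dist}(w_N,F)\le r_{k+1}/8$ for some $N$. Take $\eta>0$ with $(N+1)\eta\le r_{k+1}/8$. Choose $i$ so large that all errors from step $n_i$ on have norm at most $\eta$.

At step $n_i$ the list $L_{k+1}=(w)$ is opened. By induction, its entries satisfy $\|v_j-w_j\|\le j\eta$. It never grows beyond $v_N$, because $\operatorname{dist}(v_N,F)\le r_{k+1}/4$, so that $v_N$ always passes the test in (a). Its entries therefore lie within $2r_k+N\eta$ of $p$. By (6), the entries of all subsequent lists lie within $2r_k+N\eta+9r_{k+1}$ of $p$. Consequently, every next term $v$ computed while $L_{k+1}$ exists satisfies
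$$\|v-w\|\le\|v-p\|+2r_k\le4r_k+(N+1)\eta+9r_{k+1}<9r_k .$$
So (c) does not occur with index $k$ either, and $L_{k+1}$ is never deleted. This contradicts $\liminf d_n=k$.

*Step 3: Convergence.* For each $k$ we eventually have $d_n>k$, and from then on $u^k$ is constant. By (6), all subsequent evaluation points lie within $9r_k$ of $u^k$. They thus form a Cauchy sequence, with limit $q\in C$.

Case (a) occurs infinitely often, and along these steps $J_{\beta_n}u_n\to q$. By (7), $J_1q=q$, so $q\in F$. Finally,
$$\|x_{n+1}-q\|\le\|u_n-q\|+\|e_n\|\to0 .$$

*Step 4: Necessity.* Let $K$ be a nonempty closed convex $J_1$-invariant set disjoint from $F$. For $x\in K$ and $\beta\ge1$, (1) shows that $J_\beta x$ is the fixed point of the strict contraction $y\mapsto J_1(x/\beta+(1-1/\beta)y)$, which leaves $K$ invariant. Hence $J_\beta x\in K$. If $u\in K$ and there are no errors, then all $x_n$ lie in $K$. □

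The next theorem shows that, in a large class of spaces, no algorithm can succeed in general unless this one does.

**Theorem 2** *Assume that $X$ contains a linearly isometric copy of $\ell^p(X)$ for some $1\le p<\infty$, or of $c_0(X)$. The following are equivalent:*

(i) *$X$ has the CFPP;*

(ii) *for all $C$, $A\in\mathcal A(C)$ and $u\in C$, algorithm (3) with $1\le\beta_n\to\infty$ converges strongly to a zero for all errors tending to zero;*

(iii) *on every bounded $C$ there is a weakly convergent algorithm.*

*Proof* Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Suppose that (i) fails. Then some nonexpansive self-map $S$ of a closed convex set $C_0$ has a nonempty fixed point set $G$, and a nonempty bounded closed convex invariant set $K_0$ disjoint from $G$.

*Step 1: Some such invariant set $K$ satisfies $\delta:=\operatorname{dist}(K,G)>0$.* Otherwise we can choose $p_i\in G$ inductively so that the invariant sets $K_i=K_{i-1}\cap\overline B(p_i,2^{-i})$ are nonempty. They are closed and nested, and their diameters tend to zero. Their common point is $\lim p_i\in G\cap K_0$, a contradiction.

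*Step 2: The domain.* After a translation, $0\in K$. Choose $q\in G$ with $\operatorname{dist}(q,K)\le3\delta/2$, and a unit vector $b\in X$. In $\ell^p(X)$, or in $c_0(X)$, let $C$ consist of the points
$$(ab,\ y_0,\ 2^{-1}y_1,\ 2^{-2}y_2,\dots)$$
such that $a\in[-1,1]$, $y_j\in C_0$, and
$$\operatorname{dist}(y_j,K)\le\tfrac34\delta\,\big(1+(-1)^ja\big),\qquad j\ge0. \tag{8}$$
This set is bounded, closed and convex, and we regard it as a subset of $X$. Since $S$ does not increase the distance to $K$, all these $y_j$ and $Sy_j$ have norm at most some $R$. By the Hahn–Banach theorem there is $f\in X^*$ equal to $3a$ on $C$.

*Step 3: The maps.* Let $s=(s_1,s_2,\dots)\in\Sigma$ have length $l\le\infty$. Put $\theta_0=1$, $\theta_j=1/(s_1\cdots s_j)$ for $1\le j\le l$, and $\theta_j=0$ for $j>l$. Let $T_s$ keep $a$ and replace each $y_j$ by
$$S_jy_j=(1-\theta_j)y_j+\theta_j(1-\theta_{j+1})Sy_j .$$
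The map $S_j$ is a convex combination of $I$, $S$ and the constant $0\in K$. It is nonexpansive and leaves $C_0$ and $K$ invariant, so it does not increase the distance to $K$. Hence $T_s$ is a nonexpansive self-map of $C$.

For $j<l$, $S_j$ is a strict contraction and has a fixed point in $K$. For $j=l<\infty$ its fixed point set is $G$, and for $j>l$ it is the identity. If $l=\infty$, then $T_s$ has a fixed point with all $y_j\in K$. If $l<\infty$, it has one with $a=(-1)^l$, $y_l=q$ and all other $y_j\in K$.

When $l<\infty$, every fixed point has $\operatorname{dist}(y_l,K)\ge\delta$. By (8) this forces $(-1)^la\ge1/3$, that is, $(-1)^lf\ge1$.

Finally, let $t\succeq(s,n)$. The maps $S_j$ belonging to $s$ and to $t$ coincide for $j<l$, and their values at $y_j$ differ by at most $2R/n$ for $j\ge l$. Thus $\|T_ty-T_sy\|\le4R/n$ on $C$. By Lemma 3(i), (iii) fails. □

If the norm is allowed to vary, no assumption on the space is needed.

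**Theorem 3** *For a real Banach space $X$ the following are equivalent:*

(i) *$X$ is reflexive;*

(ii) *statement (ii) of Theorem 2 holds for every equivalent norm;*

(iii) *for every equivalent norm and every $C$ there is a weakly convergent algorithm on $C$.*

*If $X$ has a Schauder basis, they are also equivalent to:*

(iv) *for every equivalent norm there is a strongly convergent algorithm on $X$, that is, one for all $m$-accretive operators with a zero.*

*The counterexamples to (iii) and (iv) can be taken to consist of affine operators.*

*Proof* Lemma 1 and Theorem 1 give (i)⇒(ii), and (ii) implies (iii) and (iv). Assume that $X$ is not reflexive, and take $Y$ from Lemma 2, with $Y=X$ if $X$ has a basis.

*Step 1: Coordinates.* Split the divergent series of Lemma 2 into consecutive finite blocks $b_0,b_1,\dots$ with $\inf\|b_k\|>0$. This is possible because its partial sums are not Cauchy. Let $Q_n$ be the basis projection that deletes the coordinates belonging to blocks $0,\dots,n$, and put $Q_{-1}=I$. Choose a bounded sequence $g_k\in Y^*$ with $g_k(b_k)=1$, and write
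$$z(k)=g_k(Q_{k-1}z-Q_kz),\qquad z\in Y .$$
Then $b_i(k)=\delta_{ik}$, and $z(k)\to0$ for every $z\in Y$. There is a constant $B\ge1$ such that
$$\|Q_nz\|\le B\|z\|,\qquad|z(k)|\le B\|z\|,\qquad\Big\|\sum_{k=m}^nb_k\Big\|\le B. \tag{9}$$
Put $\eta_m=6^{-m}$. For $1\le m\le n$ define a linear operator on $Y$ by
$$R_{m,n}z=z(0)b_0+z(m)\Big(b_m+\eta_m\sum_{m<k\le n}b_k\Big)+Q_nz .$$

*Step 2: The products of these operators are uniformly bounded.* Fix $N$. Let $W$ be the set of vectors $w=\sum_{k=1}^Nw_kb_k$, with all $w_k\in[0,1]$, such that for some $1\le m\le N$,
$$w_k=0\ \ (k<m),\qquad\eta_mw_m\le w_{m+1}\le\dots\le w_N. \tag{10}$$
Summation by parts and (9) give $\|\sum_{k>m}w_kb_k\|\le B$. Hence $\|w\|\le2B$ on $W$.

The set $W$ is invariant under $R_{m',n}$ whenever $n\le N$. Indeed, if $m'<m$, then $R_{m',n}w=Q_nw$, which satisfies (10) with the same $m$. If $m'\ge m$, then $R_{m',n}w$ satisfies (10) with $m'$ in place of $m$, because $\eta_{m'}w_{m'}\le w_{n+1}$ when $n<N$.

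Now let $P$ be a finite product of operators $R_{m,n}$, and let $N$ be the largest second index in it. Apply its factors successively to $z$. Each factor preserves $z(0)$ and $Q_Nz$, and does not increase $\sup_k|z(k)|$. So just after a factor with second index $N$, the vector has the form
$$z(0)b_0+Q_Nz+cw,\qquad|c|\le B\|z\|,\quad w\in W .$$
The remaining factors preserve this form. Thus $\|Pz\|\le L\|z\|$, where $L=3B^2+B$.

Put $\|z\|'=\sup_P\|Pz\|$, including the empty product $P=I$. Then $\|z\|\le\|z\|'\le L\|z\|$, and every $R_{m,n}$ is nonexpansive for $\|\cdot\|'$. The formula
$$\|x\|'=\inf_{z\in Y}\big(\|z\|'+L\|x-z\|\big)$$
extends this norm to an equivalent norm on $X$.

*Step 3: The maps.* Let $s\in\Sigma$ have length $l$. Put $m_0=1$ and $m_j=m_{j-1}+2s_j+1$ for $1\le j\le l$. If $l<\infty$, put $m_{l+1}=\infty$. Note that $(-1)^{m_j}=-(-1)^j$ for $j\le l$. Let
$$c^j=-3\sum_{i<j}\eta_{m_i}\sum_{m_i<k<m_{i+1}}b_k .$$
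For $m_j\le n<m_{j+1}$ define
$$\Pi_nz=R_{m_j,n}z+c^j-3\eta_{m_j}\sum_{m_j<k\le n}b_k .$$
In coordinates,
$$(\Pi_nz)(k)=\begin{cases}c^j(k),&1\le k<m_j,\\ \eta_{m_j}\big(z(m_j)-3\big),&m_j<k\le n,\\ z(k),&\text{otherwise.}\end{cases} \tag{11}$$
We have $\|\Pi_nz\|'\le\|z\|'+BL$. Therefore
$$T_s=\sum_{n\ge1}2^{-n}\Pi_n$$
is a well-defined affine self-map of $Y$, nonexpansive for $\|\cdot\|'$. If $t\succeq(s,n)$, then $s$ and $t$ give the same $\Pi_1,\dots,\Pi_n$. Hence $\|T_tz-T_sz\|'\le2^{1-n}(\|z\|'+BL)$, and (4) holds.

Put
$$p_s=(-1)^lb_0+c^l+3b_{m_l}\quad(l<\infty),\qquad p_s=\lim_jc^j\quad(l=\infty).$$
The limit exists by (9) and the summability of $\{\eta_m\}$. Since $p_s(m_j)=0$ for $j<l$, the point $p_s$ is fixed by every $\Pi_n$, and hence by $T_s$.

Let $l<\infty$ and $T_sz=z$. For $k>m_l$, (11) gives $z(k)=\eta_{m_l}(z(m_l)-3)$. Since $z(k)\to0$, it follows that $z(m_l)=3$. For $j<l$, the coordinate $(\Pi_nz)(m_j)$ equals $z(m_j)$ if $n<m_{j+1}$, and equals $0$ otherwise. So
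$$z(m_l)=3,\qquad z(m_j)=0\quad(j<l). \tag{12}$$

*Step 4: Conclusion.* By (9) and (12), the fixed point sets of $T_s$ and $T_{(s,n)}$ are at $\|\cdot\|'$-distance at least $3/B$. Lemma 3(ii) excludes a strongly convergent algorithm on $Y$. So (iv) fails if $X$ has a basis.

In general, let
$$C=\big\{z\in\overline{\operatorname{span}}\{b_k\}:\ |z(0)|\le1,\ \ |z(k)|\le2-(-1)^kz(0)\ \text{ for }k\ge1\big\}.$$
This closed convex set contains every $p_s$. For $z\in C$, the new coordinates in (11) have modulus at most $1$. Hence each $\Pi_n$, and so each $T_s$, maps $C$ into itself. If $l<\infty$, then (12) forces $z(0)=(-1)^l$ at every fixed point of $T_s$ in $C$. Lemma 3(i), with $f\in X^*$ an extension of $z\mapsto z(0)$, shows that (iii) fails. □

## 3 Concluding remarks

The question in [2] about bounded step sizes has a positive answer in every space with the CFPP, provided the anchor may move. As in [2], the parameters now depend on the size of the errors.

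**Corollary 1** *Let $X$ have the CFPP and let $A\in\mathcal A(C)$. Let $\{\gamma_i\}$ be positive and bounded, with $\sum\gamma_i=\infty$. Suppose that the errors satisfy $\|h_i\|\le\gamma_i\varepsilon_i$ for a known sequence $\varepsilon_i\to0$. Then $\alpha_i\in(0,1]$ and $v_i\in C$ can be chosen, from the data available at step $i$, so that*
$$y_{i+1}=J_{\gamma_i}\big(\alpha_iv_i+(1-\alpha_i)y_i\big)+h_i$$
*converges strongly to a zero of $A$.*

*Proof* After rescaling $A$ and enlarging the $\varepsilon_i$, we may assume that $\gamma_i\le1$ and that $\{\varepsilon_i\}$ is positive and nonincreasing. To approximate $J_\lambda v$, $\lambda\ge1$, starting at step $m$, take $v_i=v$, $\alpha_m=1$, and $\alpha_i=\gamma_i/\lambda$ for $i>m$. Put $\tau_i=\prod_{k=m}^{i-1}(1-\gamma_k/\lambda)$, so that $\tau_i\to0$. By (1) and induction, for $i>m$ and $p\in F$,
$$\|y_i-J_\lambda v\|\le\tau_i\|v-J_\lambda v\|+\lambda\varepsilon_m,\qquad\|y_i-p\|\le\|v-p\|+\lambda\varepsilon_m. \tag{13}$$
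Stop at the first $i>m$ with $\tau_i\le1/2$ and $\tau_i\|y_i-v\|\le\varepsilon_m$. Then $\|y_i-J_\lambda v\|\le2(1+\lambda)\varepsilon_m$.

Perform each evaluation required by Theorem 1 in this way, with $\lambda=1$ or $\lambda=\beta_n:=1+\varepsilon_m^{-1/2}$. Then $\beta_n\to\infty$ and the errors tend to zero, so the points $v$ converge to a zero $q$. The second inequality in (13) gives $y_i\to q$. □

For the minimization of convex functionals, no renorming enters the statement. Consider deterministic procedures which at each step choose $\varepsilon>0$ and receive a proper convex lower semicontinuous $\psi$ with $\phi-\varepsilon\le\psi\le\phi+\varepsilon$. This information suffices to solve the proximal subproblems of $\phi$ to any prescribed accuracy in value.

**Corollary 2** *There is such a procedure converging weakly to a minimum point of every proper convex lower semicontinuous $\phi:X\to(-\infty,+\infty]$ that has one if and only if $X$ is reflexive. In that case the convergence can be made strong.*

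*Proof* Sufficiency is classical Tikhonov regularization. Take an equivalent locally uniformly convex norm [13] and $\varepsilon_n\to0$, and let $z_n$ minimize $\psi_n+\sqrt{\varepsilon_n}\,\|\cdot\|^2$. If $p$ is the minimum point of least norm, then
$$\phi(z_n)+\sqrt{\varepsilon_n}\,\|z_n\|^2\le\phi(p)+\sqrt{\varepsilon_n}\,\|p\|^2+2\varepsilon_n .$$
Hence $z_n\rightharpoonup p$ and $\|z_n\|\to\|p\|$, so $z_n\to p$.

If $X$ is not reflexive, take $C$ and $T_s$ from the proof of Theorem 3. Put $\phi_s(z)=\|z-T_sz\|$ on $C$, and $\phi_s=+\infty$ elsewhere. This function is convex because $T_s$ is affine, and its minimum points are the fixed points of $T_s$ in $C$. For $z\in C$, the values $\Pi_iz$ belonging to two sequences differ only in coordinates $1,\dots,i$, by at most $6$ in each. Thus, for $t\succeq(s,n)$,
$$\sup_C|\phi_t-\phi_s|\le6B\sum_{i>n}i\,2^{-i}.$$
The proof of Lemma 3(i) now applies, with $\phi_{s^j}$ as the answer during the $j$th stage. □

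The classical spaces $\ell^1$ and $c_0$ lie on the negative side of Theorem 2. In $\ell^1$, the right shift fixes only $0$ and leaves the set of probability vectors invariant. In $c_0$, the map $x\mapsto(x_1,x_1,x_2,\dots)$ fixes only $0$ and leaves $\{x:x_1=\|x\|=1\}$ invariant. By the proof of Theorem 2, every space containing one of them isometrically has a bounded closed convex subset with no weakly convergent algorithm. This includes $L^1(0,1)$, $L^\infty(0,1)$ and $C[0,1]$. These examples concern proper subsets, and do not settle the case of $m$-accretive operators on the whole space with its original norm.

The renorming in Theorem 3 cannot be omitted. Indeed, $\ell^1$ has an equivalent norm with the fixed point property [5], and Theorem 1 applies to that norm.

Algorithm (3) involves an exhaustive search. We claim no rate of convergence for it, and its limit need not be the zero nearest to $u$.

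One question remains open: does Theorem 2 hold for every Banach space, without the assumption that $X$ contains $\ell^p(X)$ or $c_0(X)$?
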